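# How Many Groups Can Private and Fair Federated Learning Protect? Optimal Rates When Group Frequencies Are Not Public

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be trained for fairness by penalizing the $\chi^2$ dependence between its predictions and a sensitive attribute. The existing federated algorithm for this objective under inter-silo record-level differential privacy (ISRL-DP) assumes that every demographic group has a public frequency bounded away from zero. We determine the cost of removing this assumption. Suppose $n$ records from $k$ groups are split among $N$ silos. For every fixed $N\ge3$, the optimal error in the regularizer is of order
$$\min\Big\{1,\ \frac{k^{1-1/(2N-2)}}{\varepsilon n},\ \frac{\sqrt k}{\varepsilon^{N-1}n}\Big\},$$
so each additional silo changes an exponent. With many silos, the optimal error is of order $\min\{1,\ k\sqrt N/(\varepsilon n\log^{3/2}k)\}$. Public frequencies would allow error $\widetilde O(\sqrt{kN}/(\varepsilon n))$. Our algorithm uses one round and satisfies pure privacy, while our lower bounds allow arbitrary interaction and approximate privacy. For smooth models of fixed dimension, the squares of these rates are the optimal stationarity gaps of the fair training objective.

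## 1 Introduction

A model can look fair across race and across gender while mistreating an intersection of the two. Protecting such intersections means working with a sensitive attribute that takes many values, some of them rare. When the records are held by several hospitals or banks, a rare group may be scattered among them, and no institution knows its size.

Gupta et al. (2024) proposed SteFFLe for fair learning on decentralized data. It penalizes the $\chi^2$ dependence between predictions and sensitive attributes, and it keeps each silo's messages differentially private. Its guarantee is worse than the centralized one by a factor of $\sqrt N$. The analysis takes the group frequencies as known and treats the smallest frequency $\rho$ as a constant. The authors suggest private histograms for unknown frequencies.

The regularizer, however, *divides* by the pooled group sizes, and it is not clear that silos can carry out this division privately. We show that histograms suffice when all groups have somewhat more than $\sqrt N/\varepsilon$ members. For smaller groups, the division can dominate the cost of privacy.

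**Prior work.** Jagielski et al. (2019) introduced fair learning with privacy for the sensitive attributes alone. The $\chi^2$ objective comes from Lowy et al. (2022), and Lowy et al. (2023) gave a centralized private algorithm for it under the same $\rho$ assumption. Xue and Yu (2026) estimate group frequencies privately across servers, for two groups whose frequencies are bounded below.

With one trusted curator, the statistic we study is a between-group sum of squares, whose sensitivity is small regardless of group sizes (Campbell et al., 2018). For two parties and constant $\varepsilon$, a square-root barrier goes back to the inner-product lower bound of McGregor et al. (2010). Products of privacy budgets appear when the coordinates of each record are split among parties (Amorino and Gloter, 2025). Chakraborty et al. (2025) and Auddy et al. (2026) study correlation and regression across two such parties. Nonlinear functionals of histograms have been studied with one record per party (Butucea and Issartel, 2021; Issartel, 2026), and Chen et al. (2021) prove distributed lower bounds for counting distinct elements. We know of no earlier minimax rate for the $\chi^2$ regularizer across $N$ silos.

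**Contributions.** We address the following question:

> What does private and fair federated learning cost when the groups may be small and their frequencies are not public?

1. **Optimal rates for a fixed number of silos (Theorem 3.2).** For $k\le\varepsilon^{-(2N-2)}$, the error grows as $k^{1/2},k^{3/4},k^{5/6},\dots$ for $N=2,3,4,\dots$ silos. For larger $k$, each additional silo costs a factor of order $1/\varepsilon$. The bounds match up to constants for each $N\ge3$, and up to logarithms for $N=2$.
2. **The optimal rate for many silos (Theorem 3.3).** The error is nearly linear in $k$. We determine it up to universal constants.
3. **Optimal stationarity gaps (Theorem 3.5).** These rates govern training as well as evaluation. The lower bounds hold already for logistic regression with one parameter.
4. **The critical group size (Section 4).** With many silos, the dependence on $k$ changes from $\sqrt k$ to nearly $k$ when the smallest group falls below $\sqrt N/\varepsilon$, up to logarithms.

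## 2 Problem Setting and Preliminaries

Each of $N$ silos holds $\tilde n$ records $(x_i,y_i,s_i)$, and $n=N\tilde n$. Features $x_i$ and labels $y_i\in[l]$ are public. Sensitive attributes $s_i\in[k]$ are private. Throughout, $c$ and $C$ denote positive universal constants that may change between appearances. We assume that $4$ divides $\tilde n$ and that
$$2\le k\le n,\qquad 0<\varepsilon\le1,\qquad 0\le\delta\le c\,\varepsilon^3/(N^2k^3)\tag{1}$$
for a sufficiently small $c$. For a random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

A protocol has an arbitrary finite number of messages. The transcript so far determines the next speaker. The law of a silo's message depends on that transcript and on the silo's data. This covers silos with private state, since the state can be resampled given the data and transcript. The server has no private data.

**Definition 2.1** (ISRL-DP; Lowy and Razaviyayn, 2023). A protocol is $(\varepsilon,\delta)$-ISRL-DP if, however the other participants behave, their interaction with any one silo is $(\varepsilon,\delta)$-differentially private with respect to changing one of its sensitive attributes.

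Our lower bounds use only one consequence: the full transcript $\Pi$ is $(\varepsilon,\delta)$-DP with respect to each sensitive attribute.

A model predicts class $u$ with probability $\mathcal F_u(x,\theta)$. The training objective is
$$\mathrm{FERMI}(\theta)=\widehat{\mathcal L}(\theta)+\lambda\widehat D_R(\theta),\qquad \widehat D_R=\chi^2\big(\hat p_{\widehat Y,S}\,\big\|\,\hat p_{\widehat Y}\hat p_S\big),$$
where $\widehat{\mathcal L}$ is the empirical loss. For public $f,g\in[-1,1]^n$, let $A_{jr}$, $B_{jr}$ and $n_{jr}$ be the sums of $f_i$, $g_i$ and $1$ over silo $j$'s members of group $r$. Let $A_r,B_r,n_r$ be their totals over silos, and define
$$V(f,g)=\frac1n\sum_{r:\,n_r>0}\frac{A_rB_r}{n_r}\in[-1,1].$$
If $f_u=(\mathcal F_u(x_i,\theta))_{i\le n}$ has average $\hat p_u(\theta)$, then
$$\widehat D_R(\theta)=\sum_{u=1}^l\frac{V(f_u,f_u)}{\hat p_u(\theta)}-1.\tag{2}$$
The private data therefore enter the objective only through $V$.

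**Definition 2.2** (Minimax error). Let
$$\mathcal E=\sup_{f,g}\ \inf_{\widehat V}\ \max_{s\in[k]^n}\|\widehat V-V(f,g)\|_2,$$
where $\widehat V$ ranges over outputs of $(\varepsilon,\delta)$-ISRL-DP protocols.

All our lower bounds take $f=g\in\{0,1\}^n$, with half of each silo's entries equal to one. For this binary classifier, $\widehat D_R=4V-1$. They are thus lower bounds for the regularizer itself.

## 3 Private and Fair Federated ERM Without Known Frequencies

We remove the division with the identity $1/n_r=\int_0^1(1-v)^{n_r-1}dv$. Define
$$V_t=\frac1n\sum_rA_rB_r\int_0^t(1-v)^{n_r-1}dv=\frac1n\sum_{r:\,n_r>0}\frac{A_rB_r}{n_r}\big(1-(1-t)^{n_r}\big).$$
Then $V_1=V$. Since $|A_rB_r|\le n_r^2$,
$$|V-V_t|\le\frac1n\sum_rn_re^{-tn_r}\le\frac{k}{nt}.\tag{3}$$
For small $v$, the integrand can be estimated from noisy histograms. For larger $v$, we use the fact that $(1-v)^{n_r}$ factors over silos.

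### 3.1 ISRL-DP Evaluation of the Regularizer via FReSH

Let $\beta=12/\varepsilon$ and $\sigma=\sqrt{2N}\,\beta$. Let $t_0$ be the largest power of two not exceeding $1/(8\sigma)$. Write $\mathrm{Lap}(\beta)$ for a fresh Laplace variable of scale $\beta$.

---

**Algorithm 1. FReSH: Frequency-free Release by Sketches and Histograms**

**Input:** $f,g$; a power of two $t_1\in[t_0,1]$; and, for each *band* $T\in\{t_0,2t_0,\dots,t_1/2\}$, a bucket size $m_T\le k$ and a budget $\varepsilon_T$, with $\sum_T\varepsilon_T\le\varepsilon/2$.

1. For each band, the server splits $[k]$ into $\lceil k/m_T\rceil$ buckets of size at most $m_T$. Independently for each $r$, it publishes a uniform $v_r\in[T,2T]$ and signs $\xi_{1r},\dots,\xi_{Nr}$ that are uniform subject to $\prod_j\xi_{jr}=1$.
2. Silo $j$ sends all $A_{jr},B_{jr},n_{jr}$, adding $\mathrm{Lap}(\beta)$ to each.
3. For each band $T$, bucket $I$ and $p,q\in\{0,1\}$, silo $j$ also sends
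$$Y^{p,q}_{j,I}=\sum_{r\in I}\xi_{jr}\phi^{p,q}_{jr}+\mathrm{Lap}(96T/\varepsilon_T),\qquad \phi^{p,q}_{jr}=(TA_{jr})^p(TB_{jr})^q(1-v_r)^{n_{jr}-p}.$$
4. The server sums the messages of Step 2 into $\widehat A_r,\widehat B_r,\hat n_r$ and defines
$$\widehat V_t=\frac1n\sum_r\widehat A_r\widehat B_r\int_0^t(1-v)^{\hat n_r-1}\big(1-\beta^2\ln^2(1-v)\big)^Ndv,$$
$$\widehat W_T=\frac1{nT}\sum_I\sum_{j,j'=1}^N\prod_{i=1}^NY_{i,I}^{\mathbf 1\{i=j\},\,\mathbf 1\{i=j'\}}.$$
5. **Return** $\widehat V_{t_0}+\sum_T\widehat W_T$, clipped to $[-1,1]$. With many silos, omit the bands and clip the linear combination of the $\widehat V_t$ given in Appendix B.3.

---

The formula for $\widehat V_t$ uses classical Laplace deconvolution (Stefanski and Carroll, 1990). The random signs come from join-size sketches (Alon et al., 1999; Dobra et al., 2002). Chakraborty et al. (2025) used batching before adding noise for two-server correlation estimation.

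**Theorem 3.1.** *Algorithm 1 is $(\varepsilon,0)$-ISRL-DP, with no restriction on group sizes.*

See Appendix A for the proof. To state the accuracy guarantees, put
$$R_N=\min\Big\{1,\ \frac{k^{1-1/(2N-2)}}{\varepsilon n},\ \frac{\sqrt k}{\varepsilon^{N-1}n}\Big\},\qquad R_{\rm many}=\min\Big\{1,\ \frac{k\sqrt N}{\varepsilon n\log^{3/2}k}\Big\}.$$

**Theorem 3.2** (Few silos). *For every $N\ge3$,*
$$C^{-N}R_N\le\mathcal E\le C^NR_N.$$
*For $N=2$, the same holds with an additional factor $\log^3(2k)$ in the upper bound.*

**Theorem 3.3** (Many silos). *If $k\ge C$, $N\ge C\log^3k$ and $\varepsilon\tilde n\ge C\log N$, then*
$$c\,R_{\rm many}\le\mathcal E\le C\,R_{\rm many}.$$
*The upper bound does not need the condition on $\varepsilon\tilde n$. The lower bound holds even if accuracy is required only when every nonempty group has at least $c\sqrt N/(\varepsilon\log^{3/2}k)$ members.*

Algorithm 1 attains all these upper bounds in one round. See Appendix B for the upper bounds and Appendix C for the lower bounds.

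The exponent in Theorem 3.2 has the following source. Suppose each silo contributes either $0$ or $b$ records to each group. Because of the division, $V$ depends on the parity of the number of contributing silos. Each silo's choice is protected at privacy level $b\varepsilon$, and detecting a constant bias in these parities requires about $(b\varepsilon)^{-(2N-2)}$ groups. Setting this equal to $k$ leaves an undetectable change of order $kb/n=k^{1-1/(2N-2)}/(\varepsilon n)$.

### 3.2 From Evaluation to Training

**Assumption 3.4.**

1. The loss and $\mathcal F$ are infinitely differentiable in $\theta\in\mathbb R^d$. They and their derivatives are bounded on compact sets, uniformly over records.
2. There is a closed ball $\Theta$ centered at $0$ on which every $\hat p_u$ is bounded below by a positive constant.
3. On the boundary of $\Theta$, we have $\widehat{\mathcal L}>\widehat{\mathcal L}(0)+\lambda l$.

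No convexity is assumed, and none of these conditions involves the sensitive attributes.

**Theorem 3.5.** *Let $R=R_N$ for a fixed $N\ge3$, or let $R=R_{\rm many}$ under the conditions of Theorem 3.3. Treat $d,l,\lambda,\Theta$ and the bounds in Assumption 3.4 as constants.*

*(a) Under Assumption 3.4, a one-round $(\varepsilon,0)$-ISRL-DP protocol returns $\hat\theta$ with*
$$\mathbb E\|\nabla\mathrm{FERMI}(\hat\theta)\|^2=O(R^2),\qquad \mathbb E\,\mathrm{FERMI}(\hat\theta)-\min_\Theta\mathrm{FERMI}=O(R).$$

*(b) There is a one-parameter logistic regression problem satisfying Assumption 3.4 on which every $(\varepsilon,\delta)$-ISRL-DP protocol has $\mathbb E\|\nabla\mathrm{FERMI}(\hat\theta)\|^2=\Omega(R^2)$ for some choice of sensitive attributes.*

See Appendix D for the proof. In particular, with many silos the worst-case stationarity gap can tend to zero if and only if $k/\log^{3/2}k=o(\varepsilon\tilde n\sqrt N)$.

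## 4 Different Modes of Access to the Group Frequencies

The rates above arise when the data are decentralized, the frequencies are unknown, and some groups are small. The next theorem removes these conditions one at a time. Its first part is the sensitivity observation of Campbell et al. (2018).

**Theorem 4.1.** *Under $(\varepsilon,0)$-ISRL-DP, the following root-mean-square errors for $V$ are attainable.*

1. ***One silo:*** *$O(1/(\varepsilon n))$, for every $k$.*
2. ***Public frequencies:*** *$O(\sqrt{kN\log(2k)}/(\varepsilon n))$, for arbitrary group sizes. The announced sizes are fixed parameters of the protocol, and the error bound holds when they are correct.*
3. ***Large groups:*** *$O(\sqrt{kN}/(\varepsilon n))$, without knowing the frequencies, if every nonempty group has at least $C\sqrt N\log(2k)/\varepsilon$ members.*

See Appendix E for the proof. Part 3 justifies private histograms for large groups. Theorem 3.3 shows that its size requirement is necessary up to logarithms.

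For example, take $\varepsilon=1$, $N=\tilde n=\sqrt n$ and $k=n^{4/5}$. A single curator has error $O(1/n)$, and silos with public frequencies have error $\widetilde O(n^{-7/20})$. Without public frequencies, every protocol has error $\Omega(1)$.

## 5 Conclusion and Discussion

We determined the cost of dropping the assumption of public, bounded-below group frequencies from private federated $\chi^2$-regularized learning. The cost of decentralization can then be far larger than $\sqrt N$, and interaction does not improve the optimal orders in Theorems 3.2 and 3.3, apart from possible logarithms when $N=2$.

Several questions remain open. A logarithmic gap remains for two silos. When $N$ grows but stays below $\log^3k$, the factors $C^{\pm N}$ in Theorem 3.2 leave a gap. Theorem 3.5 does not track the model dimension. Finally, our results concern the empirical objective and information-theoretic privacy, so they do not rule out gains from cryptographic secure computation.

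## Appendix A. FReSH Algorithm: Privacy

**Lemma A.1.** *We have $|\phi^{p,q}_{jr}|\le2$. Adding one record to silo $j$'s part of group $r$ changes $\phi^{p,q}_{jr}$ by at most $12T$.*

*Proof.* Let $\nu=n_{jr}$. If $\nu=0$, the feature is $0$ or $1$ and changes by at most $2T$.

Suppose $\nu\ge1$. Since $T\le1/2$ and $v_r\ge T$, we have $(1-v_r)^{\nu-p}\le2e^{-T\nu}$. The monomial $(TA_{jr})^p(TB_{jr})^q$ has magnitude at most $(T\nu)^{p+q}$, which proves the first claim.

Adding a record changes this monomial by at most $2T(1+T\nu)$ and leaves its magnitude at most $(1+T\nu)^2$. It also multiplies the remaining factor by $1-v_r$, where $v_r\le2T$. The total change is at most $8T(1+T\nu)^2e^{-T\nu}\le12T$. ∎

*Proof of Theorem 3.1.* Changing one attribute removes a record from one group and adds it to another. Step 2 thus has $\ell_1$-sensitivity at most $6$. In each band, at most eight features change, so Step 3 has sensitivity at most $96T$. The Laplace mechanism and composition give total privacy loss at most $\varepsilon/2+\sum_T\varepsilon_T\le\varepsilon$. This holds for every value of the public randomness. ∎

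## Appendix B. FReSH Algorithm: Utility

### B.1 Histograms and Sketches

**Lemma B.1.** *If $t\le1/(8\beta)$, then $\mathbb E\widehat V_t=V_t$ and $\|\widehat V_t-V_t\|_2\le Ce^{C\sigma^2t^2}\sigma\sqrt k/n$.*

*Proof.* Fix $r$ and let $Z=\hat n_r-n_r$. For $|x|<1/\beta$ we have $\mathbb Ee^{xZ}=(1-\beta^2x^2)^{-N}$. Hence, for $v\le t$,
$$X_v=(1-v)^Z\big(1-\beta^2\ln^2(1-v)\big)^N$$
has mean one. Since $|\ln(1-v)|\le2v$,
$$\mathbb EX_v^2\le(1-16\beta^2v^2)^{-N}\le e^{16\sigma^2v^2},\qquad \|X_v-1\|_2\le4\sigma v\,e^{8\sigma^2t^2}.$$
Let $J=\int_0^t(1-v)^{n_r-1}dv$ and $\widehat J=\int_0^t(1-v)^{n_r-1}X_v\,dv$. We have $(1-v)^{n_r-1}\le2e^{\sigma t}e^{-v(n_r+\sigma)}$, so Minkowski's inequality gives
$$J\le\frac{2e^{\sigma t}}{n_r+\sigma},\qquad\|\widehat J-J\|_2\le\frac{8\sigma e^{\sigma t+8\sigma^2t^2}}{(n_r+\sigma)^2}.$$
The variables $\widehat A_r,\widehat B_r,\widehat J$ are independent and unbiased. Moreover,
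$$\|\widehat A_r\widehat B_r\|_2\le(n_r+\sigma)^2,\qquad \|\widehat A_r\widehat B_r-A_rB_r\|_2\le2\sigma(n_r+\sigma).$$
The error for group $r$ is $\widehat A_r\widehat B_r(\widehat J-J)+(\widehat A_r\widehat B_r-A_rB_r)J$. It has mean zero and standard deviation at most $Ce^{C\sigma^2t^2}\sigma$. The errors of different groups are independent. ∎

**Lemma B.2.** *For $N\ge2$, the estimator $\widehat W_T$ has mean $V_{2T}-V_T$ and standard deviation at most*
$$\frac{C^N}{nT}\sqrt{\frac k{m_T}}\Big(m_T+\frac{T^2}{\varepsilon_T^2}\Big)^{N/2}.$$

*Proof.* Fix a bucket $I$, a pair $(j,j')$ and the $v_r$. Write $Y_i$ and $\phi_{ir}$ for the sketches and features in the corresponding product.

For $H\subseteq[N]$, the mean of $\prod_{i\in H}\xi_{ir}$ is one if $H$ is empty or all of $[N]$, and zero otherwise. It follows that $\mathbb E\prod_iY_i=\sum_{r\in I}\prod_i\phi_{ir}$. Summing over $(j,j')$ gives $T^2\sum_{r\in I}A_rB_r(1-v_r)^{n_r-1}$. Averaging over the $v_r$ proves the formula for the mean.

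The same rule for signs gives
$$\mathbb E\prod_iY_i^2=\prod_i\Big(\sum_{r\in I}\phi_{ir}^2+2(96T/\varepsilon_T)^2\Big)+2^N\sum_{\substack{r,r'\in I\\r<r'}}\prod_i\phi_{ir}\phi_{ir'}.$$
By Lemma A.1, this is at most $C^N(m_T+T^2/\varepsilon_T^2)^N$. Apply the triangle inequality to the $N^2$ pairs. Then add the variances of the at most $2k/m_T$ independent buckets. ∎

### B.2 Proof of Theorem 3.2: Upper Bound

Let $t_1$ be the largest power of two not exceeding $\min\{1,\varepsilon k^{1/(2N-2)}\}$, and put $\gamma=t_1/\varepsilon$. Then
$$\tfrac12\le\gamma\le\min\{1/\varepsilon,\ k^{1/(2N-2)}\}\le\sqrt k.\tag{4}$$

For $N\ge3$, choose
$$\varepsilon_T=\frac\varepsilon{12}(T/t_1)^{1/4},\qquad m_T=\big\lceil\gamma^2(T/t_1)^{3/2}\big\rceil.$$
The budgets sum to less than $\varepsilon/2$. Also $m_T\le k$ and $T/\varepsilon_T\le12\sqrt{m_T}$. By Lemma B.2, band $T$ has standard deviation at most
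$$\frac{C^N\sqrt k}{nT}\,m_T^{(N-1)/2}\le\frac{C^N\sqrt k}{n}\Big(\frac1T+\frac{\gamma^{N-1}}{t_1}(T/t_1)^{(3N-7)/4}\Big).$$
Both terms sum geometrically over bands, because $3N-7\ge2$. Use $1/t_0\le C\sqrt N/\varepsilon$ and $\gamma\ge1/2$, and add the error from Lemma B.1. The total standard deviation is at most $C^N\sqrt k\,\gamma^{N-2}/(\varepsilon n)$. By (4), this is at most $C^N$ times each of the last two terms defining $R_N$.

There is no bias if $t_1=1$. Otherwise, (3) bounds the bias by $2k^{1-1/(2N-2)}/(\varepsilon n)$, which in this case is twice the smaller of those two terms. Clipping supplies the first term of $R_N$.

For $N=2$, there are $L\le C\log(2k)$ bands. Take $\varepsilon_T=\varepsilon/(2L)$ and $m_T=\lceil T^2/\varepsilon^2\rceil\le k$. Since $T\ge c\varepsilon$, each band has standard deviation at most $CL^2\sqrt k/(\varepsilon n)$. Sum over the bands and bound the remaining errors as before. ∎

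### B.3 Proof of Theorem 3.3: Upper Bound

Let $D=\lceil c\log k\rceil$ and $\tau=1/(\sigma\sqrt D)$. With $\mathsf T_D$ the Chebyshev polynomial of degree $D$, define coefficients by
$$\sum_{m=1}^Dc_mz^m=z\,\frac{1-\mathsf T_D(2z-1)}{2D^2(1-z)}.$$
Since $\mathsf T_D'(1)=D^2$, we have $\sum_mc_m=1$. The Chebyshev recurrence gives $\sum_m|c_m|\le C^D$. The server uses
$$\widehat V=\sum_{m=1}^Dc_m\widehat V_{1-e^{-m\tau}}.$$
Each subscript is at most $\sqrt D/\sigma$, which is at most $1/(8\beta)$ because $N\ge32D$. Lemma B.1 bounds the standard deviation by $C^D\sigma\sqrt k/n$. For small enough $c$, this is at most $C\sigma k^{3/4}/n$.

Put $z_r=e^{-\tau n_r}$. Since $|\mathsf T_D|\le1$ on $[-1,1]$, the bias is at most
$$\frac1n\sum_{r:\,n_r>0}\frac{n_rz_r}{D^2(1-z_r)}\le\frac{k}{nD^2\tau}=\frac{k\sigma}{nD^{3/2}}.$$
Clipping completes the proof. ∎

## Appendix C. Lower Bounds

### C.1 The Hard Instances

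Fix $f=g\in\{0,1\}^n$ as in Section 2. Call a record a *one* or a *zero* according to $f_i$. Choose integers $a,b\ge1$ and $K\le k-2$. Each group $r\le K$ receives $ab$ fixed ones, together with a block of $b$ zeros from each of $Z_r$ silos. Unused ones form group $k-1$, and unused zeros form group $k$. Then
$$nV=\text{constant}+ab\sum_{r=1}^K\frac a{a+Z_r}.\tag{5}$$

We use three elementary facts.

**Group privacy.** If $b\varepsilon\le1$, changing $b$ attributes gives $(b\varepsilon,3b\delta)$-indistinguishable transcript laws.

**Tail bound.** Suppose $P,Q$ are $(\eta,\delta')$-indistinguishable with $\eta\le1$. If $P(E)\ge e^{2\eta}Q(E)$, then $P(E)\le e^{-\eta}P(E)+\delta'$. Hence
$$Q(E)\le P(E)\le2\delta'/\eta.\tag{6}$$

**Testing bound.** Suppose two priors give transcript laws within total variation $1/4$. Suppose also that $|V-v_i|\le\Gamma/4$ with probability at least $7/8$ under prior $i$, where $|v_0-v_1|\ge\Gamma$. Under one of the priors, $|\widehat V-v_i|\ge\Gamma/2$ with probability at least $3/8$. Thus $|\widehat V-V|\ge\Gamma/4$ with probability at least $1/4$, and the worst-case error is at least $\Gamma/8$.

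### C.2 What a Transcript Reveals About Parities

In this subsection, silo $j$ holds $w_j\in\{\pm1\}^K$, all bits are independent and uniform, and $\Pi$ is $(\eta,\delta')$-DP with respect to each bit. Each message multiplies the likelihood by a function of its speaker's input alone. The $w_j$ therefore remain independent given any partial transcript, and only the speaker's posterior changes. Let $\mu_j$ and $\Sigma_j$ be the mean and covariance of $w_j$ given $\Pi$.

**Lemma C.1.** *Let $\eta\le1$ and $\kappa=\tanh^2\eta+\eta^2/4<0.84$. Outside an event of probability $16NK\delta'/\eta^3$, every $\Sigma_j$ is invertible and $(\Sigma_j^{-1})_{rr}\le1/(1-\kappa)$ for all $r$.*

*Proof.* Let $h$ be the conditional mean of $w_{jr}$ given $\Pi$ and all other bits. If $|h|>\tanh\eta$, the likelihood ratio for that bit lies outside $[e^{-2\eta},e^{2\eta}]$. By (6), this has probability at most $4\delta'/\eta$. Markov's inequality gives $\mathbb E[h^2\mid\Pi]\le\kappa$ outside an event of probability $16\delta'/\eta^3$. Take a union bound over $j,r$.

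For the remaining transcripts, every predictor of $w_{jr}$ from the other bits has posterior mean squared error at least $1-\kappa$. So no coordinate is an affine function of the others, and $\Sigma_j$ is invertible. The best affine predictor from the other coordinates has mean squared error $1/(\Sigma_j^{-1})_{rr}$. ∎

The next proof uses the method of separately concave functions (Burkholder, 1981; Aumann and Hart, 1986).

**Lemma C.2.** *If $N\ge2$ and $\eta\le1/4$, then $\Phi=\sum_r\prod_j\mu_{jr}$ satisfies*
$$\mathbb E\Phi^2\le N^2K(6\eta^2)^{N-1}+32N^2K^3\delta'/\eta^3.$$

*Proof.* Put $\tau=6\eta^2$. Let $\operatorname{cl}$ denote clipping to $[-\tau,\tau]$, applied entrywise to matrices.

*Step 1: a supermartingale.* Define
$$U(x_1,\dots,x_N)=\prod_j\operatorname{cl}(x_j)-\tau^{N-1}\sum_j(|x_j|-\tau)_+.$$
In each variable, $U$ is piecewise linear. Its successive slopes are $\tau^{N-1}$, a number of magnitude at most $\tau^{N-1}$, and $-\tau^{N-1}$. So $U$ is concave in each variable separately.

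The matrices $\mathbb E[w_jw_j^\top\mid\text{partial transcript}]-I$ are martingales starting at zero, and at most one changes at each message. Let $M_j$ be their final values. Jensen's inequality gives
$$\mathbb E\,\mathcal U\le0,\qquad\text{where }\ \mathcal U=\sum_{r,r'}U(M_{1,rr'},\dots,M_{N,rr'}).\tag{7}$$

*Step 2: splitting each matrix.* Fix a transcript satisfying Lemma C.1, and temporarily omit $j$. Since $\Sigma_{rr}=1-\mu_r^2$,
$$(\Sigma+\Sigma^{-1}-2I)_{rr}+\mu_r^2\le\frac\kappa{1-\kappa}\le\frac\tau4.\tag{8}$$
Let $G$ be the part of $I-\Sigma$ on eigenspaces of $\Sigma$ with eigenvalue at most $2$. Let $P$ be $\mu\mu^\top$ plus the part of $\Sigma-I$ on the remaining eigenspaces. Then
$$M=P-G,\qquad P\succeq\mu\mu^\top,\qquad\|G\|_{\rm op}\le1.$$
The function $2(x+1/x-2)$ dominates $(1-x)^2$ on $(0,2]$ and dominates $x-1$ on $[2,\infty)$. Thus (8) gives $(G^2)_{rr}\le\tau/2$ and $P_{rr}\le\tau/2$. In particular, every entry of $P$ has magnitude at most $\tau/2$. It follows that, for every $r$,
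$$\sum_{r'}(|M_{rr'}|-\tau)_+\le\sum_{r'}(|G_{rr'}|-\tau/2)_+\le\sum_{r'}\frac{G_{rr'}^2}{2\tau}\le\frac14.\tag{9}$$

Set $H=P-\operatorname{cl}(M)=G+(M-\operatorname{cl}(M))$. The operator norm of a symmetric matrix is at most its largest absolute row sum, so $\|H\|_{\rm op}\le5/4$. Clipping is a contraction that fixes $P$, so $|H_{rr'}|\le|G_{rr'}|$ and $\|H\|_F^2\le\tau K/2$.

*Step 3: comparing products.* If $p_j$ and $p_j-h_j$ all lie in $[-\tau,\tau]$, Taylor's theorem gives
$$\prod_jp_j\le\prod_j(p_j-h_j)+\sum_jh_j\prod_{i\ne j}p_i+\tau^{N-2}\sum_{i<j}|h_ih_j|.$$
Apply this to corresponding entries of the $P_j$ and $H_j$, and sum over $r,r'$. The four resulting sums are bounded as follows.

- The left side is at least $\Phi^2$, by $P_j\succeq\mu_j\mu_j^\top$ and the Schur product theorem.
- The first term on the right is at most $\mathcal U+NK\tau^{N-1}/4$, by (9).
- The second is at most $5NK\tau^{N-1}/4$. Indeed, the entrywise product of the $P_i$ with $i\ne j$ is positive semidefinite and has trace at most $K\tau^{N-1}$.
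- The third is at most $N^2K\tau^{N-1}/4$, by Cauchy–Schwarz.

Hence $\Phi^2\le\mathcal U+N^2K\tau^{N-1}$. On the exceptional event of Lemma C.1, we still have $\Phi^2\le K^2$ and $\mathcal U\ge-NK^2$, so $\Phi^2\le\mathcal U+2NK^2$. Take expectations and use (7). ∎

We extend this bound from uniform to biased inputs by freezing coordinates, adapting the correlation shift of Hadar et al. (2019).

**Lemma C.3.** *Let $P_\omega$ be the transcript law when the columns $(w_{jr})_{j\le N}$ are independent, each with density $1+\omega\prod_jw_{jr}$ relative to uniform. Let $F$ be the upper bound in Lemma C.2. Under that lemma's assumptions, $\mathrm{TV}(P_0,P_\omega)\le\omega\sqrt F$ for $0\le\omega\le1/2$.*

*Proof.* The derivative at zero of the density of $P_\omega$ relative to $P_0$ is $\Phi$. Its $L^1$ norm is at most $\sqrt F$. At a general $\omega$, write $z=\prod_jw_{jr}$ and use
$$1+(\omega+h)z=\omega(1+z)+(1-\omega)\Big(1+\frac h{1-\omega}z\Big).$$
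Condition on which columns come from the first mixture component and on their values. What remains is a private protocol on at most $K$ columns with bias $h/(1-\omega)$. Therefore $\|\partial_\omega P_\omega\|_1\le\sqrt F/(1-\omega)$. Integrate over $\omega$. ∎

### C.3 Proof of Theorem 3.2: Lower Bound

**A two-point bound.** Put all ones in one group and all zeros in another. Moving $b=\min\{\lfloor1/\varepsilon\rfloor,n/2\}$ zeros to the first group changes $nV$ by at least $b/2$. By group privacy, the two transcript laws have total variation at most $1-1/e+3b\delta\le0.7$. Hence
$$\mathcal E\ge c\min\{1,1/(\varepsilon n)\}.\tag{10}$$

**The main bound.** Take $a=1$ and $2Kb\le\tilde n$ in (5). Silo $j$ puts its $r$th block of zeros in group $r$ exactly when $w_{jr}=-1$. Under uniform bits,
$$\mathbb E\frac{\prod_jw_{jr}}{1+Z_r}=2^{-N}\sum_{z=0}^N\binom Nz\frac{(-1)^z}{1+z}=\frac{2^{-N}}{N+1}=:\Delta.$$
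A bias $\omega$ therefore shifts $\mathbb E[nV]$ by $\omega\Delta Kb$. Under either prior, $nV$ has standard deviation at most $b\sqrt K/2$.

Choose a universal $c_0\le1/4$ such that $N(3c_0)^{N-1}\le\Delta/64$ for every $N\ge2$. Put $K_0=(64/\Delta)^2\le C^N$, and suppose $b\varepsilon\le c_0$ and $K\ge K_0$.

Apply Lemma C.3 with $\eta=b\varepsilon$ and $\delta'=3b\delta$. By (1), $\sqrt F\le Q+1$, where $Q=N\sqrt K(3b\varepsilon)^{N-1}$. For $\omega=\frac18\min\{1,1/Q\}$, the total variation is at most $1/4$, and $\omega\Delta\sqrt K\ge8$. Chebyshev's inequality and the testing bound give
$$n\mathcal E\ge C^{-N}Kb\,\min\{1,\ K^{-1/2}(b\varepsilon)^{1-N}\}.\tag{11}$$

**Parameters when $\varepsilon\le c_0$.** Define the nonincreasing function
$$b(K)=\max\big\{1,\ \lfloor c_0K^{-1/(2N-2)}/\varepsilon\rfloor\big\}.$$
Choose the largest integer $K\in[K_0,k-2]$ with $2Kb(K)\le\tilde n$, and let $b=b(K)$. If there is no such integer, then $k<K_0+2$ or $\tilde n<2K_0/\varepsilon$. In both cases, (10) already gives $\mathcal E\ge C^{-N}R_N$.

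If $K=k-2$, then $Kb\ge ck^{1-1/(2N-2)}/\varepsilon$. If $K<k-2$, maximality gives $Kb\ge\tilde n/4$. Either way, $Kb\ge cnR_N/N$.

When $b>1$, the minimum in (11) equals one, which proves the claim. When $b=1$, we have $K\ge k/(4N)$ because $k\le n$. Then $\sqrt K\varepsilon^{1-N}\ge nR_N/(2\sqrt N)$ as well, and (11) again proves the claim.

**The case $c_0<\varepsilon\le1$.** Here $R_N\le C^N\sqrt k/n$. For $k=2$, use (10). Otherwise take $a=b=1$ and $K=\min\{k-2,\tilde n/2\}$. Let only silos $1$ and $2$ contribute blocks, using uniform bits.

Now $nV$ is an affine function of $(w_1,w_2)$ plus $\langle w_1,w_2\rangle/12$. Given $\Pi$, the variable $\langle w_1-\mu_1,w_2-\mu_2\rangle$ is orthogonal to all affine functions. Therefore
$$\operatorname{Var}(nV\mid\Pi)\ge\operatorname{tr}(\Sigma_1\Sigma_2)/144.$$
With probability at least $1/2$, Lemma C.1 applies. Hadamard's inequality for $\Sigma_j^{-1}$ then gives $\det\Sigma_j\ge(1-\kappa)^K$. The arithmetic–geometric mean inequality gives $\operatorname{tr}(\Sigma_1\Sigma_2)\ge K(1-\kappa)^2$. Thus $n\mathcal E\ge c\sqrt K\ge c\sqrt{k/N}$. ∎

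### C.4 Proof of Theorem 3.3: Lower Bound

We use moment matching (Lepski et al., 1999), with the reweighting of Wu and Yang (2016). The following lemma makes it applicable to interactive protocols.

**Lemma C.4.** *Suppose each silo holds one bit in $\{0,1\}$ and the transcript is $(1,\delta')$-DP with respect to each bit. Draw $\alpha$ from a prior, then draw the bits independently from $\mathrm{Bernoulli}(\alpha)$. If $D\le N$ and two priors on $[0,\sqrt{D/N}/48]$ have the same first $D$ moments, their transcript laws are within total variation $2^{-D}+CN\delta'$.*

*Proof.* We first bound the likelihood ratios by modifying the protocol. Let $\Lambda_j$ be the likelihood ratio of silo $j$'s messages so far, for bit $1$ against bit $0$. Call its next message *unsafe* if it would take $\Lambda_j$ outside $[e^{-2},e^2]$.

At a history with no unsafe message, let $q_0,q_1$ be the probabilities of an unsafe next message under the two bits, and let $q=\max\{q_0,q_1\}$. The modified speaker halts the protocol with probability $q$. Otherwise it draws its original message, and halts instead of sending it if it is unsafe. Both kinds of halt send the same symbol. That symbol has probability in $[q,2q]$ under either bit, and safe messages keep their likelihood ratios. Every final ratio thus lies in $[e^{-2}/2,2e^2]$.

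Let $E_j$ be the event that silo $j$ sends the first unsafe message in the original protocol. Applying (6) separately to upward and downward exits shows that $E_j$ has probability at most $4\delta'$ on every input. Flipping bit $j$ changes the probability of a safe history by a factor of at most $e^2$. Integrating $2q\le2(q_0+q_1)$ over safe histories therefore bounds the total halting probability by $8(1+e^2)N\delta'$. It remains to bound the distance for the modified protocol by $2^{-D}$.

Let $\mathbb E_0$ refer to the all-zero input, and put $y_j=\Lambda_j-1$, so that $|y_j|\le14$. For each $J\subseteq[N]$, the product $\prod_{j\in J}(1+y_j)$ is a probability density. Hence $\mathbb E_0\prod_{j\in J}y_j=0$ whenever $J$ is nonempty. Given $\alpha$, the transcript has density
$$\prod_j(1+\alpha y_j)=\sum_{m=0}^N\alpha^me_m,$$
where $e_m$ is the $m$th elementary symmetric polynomial in the $y_j$. For complex $z$,
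$$\mathbb E_0\prod_j|1+zy_j|^2\le\mathbb E_0\prod_j\big(1+196|z|^2+2y_j\operatorname{Re}z\big)=(1+196|z|^2)^N.$$
Averaging over the circle $|z|^2=m/(196N)$ gives $\mathbb E_0|e_m|\le(24\sqrt{N/m})^m$. The terms with $m\le D$ cancel between the two priors. Each remaining term has $L^1$ norm at most $2^{-m}$. ∎

**Parameters.** Set
$$b=\lfloor1/\varepsilon\rfloor,\qquad L=\Big\lfloor\frac{\tilde n}{4b}\Big\rfloor,\qquad D=\lceil\log_2(8k)\rceil,\qquad a=\Big\lfloor\frac{\sqrt N}{4000D^{3/2}}\Big\rfloor,$$
$$\alpha_1=\frac{4a}N,\qquad\alpha_*=20D^2\alpha_1\le\frac1{48}\sqrt{\frac DN},\qquad K=\min\Big\{k-2,\ \Big\lfloor\frac L{6\alpha_1}\Big\rfloor\Big\}.$$
The theorem's hypotheses ensure that $a\ge1$, $K\ge1024$ and $N2^{-L}\le1/16$. Also, $cnR_{\rm many}\le Kab\le n/96$.

**Priors.** No polynomial of degree $D$ approximates $\alpha_1/\alpha$ within $1/4$ on $[\alpha_1,\alpha_*]$. Such a polynomial would stay within $3/4$ of $1/2$ and fall by at least $1/4$ between $\alpha_1$ and $4\alpha_1$. Markov's polynomial inequality bounds that fall by
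$$3\alpha_1\cdot\frac{2D^2\cdot(3/4)}{\alpha_*-\alpha_1}\le\frac{4.5}{19}<\frac14.$$
By the duality between uniform approximation and moment matching, there are probability measures $\nu_0,\nu_1$ on this interval whose first $D$ moments agree and whose means of $\alpha_1/\alpha$ differ by at least $1/2$.

Define $\pi_i$ by taking $(\alpha_1/\alpha)\,\nu_i(d\alpha)$ and placing the remaining mass at zero. The $\pi_i$ have the same first $D$ moments, and both have mean $\alpha_1$.

Let $\psi(\alpha)=\mathbb E[a/(a+Z)]$ for $Z\sim\mathrm{Bin}(N,\alpha)$. Then $\psi(0)=1$. For $\alpha\ge\alpha_1$, we have $0\le\psi(\alpha)\le a\,\mathbb E[1/(1+Z)]\le a/(N\alpha)\le1/4$. Since
$$\int\psi\,d\pi_i=1-\int\frac{\alpha_1}\alpha\,d\nu_i+\int\frac{\alpha_1}\alpha\,\psi\,d\nu_i,$$
the two means of $\psi$ differ by at least $1/4$.

**Data.** Draw a parameter from $\pi_i$ independently for each $r\le K$. Each silo *selects* group $r$ independently with that probability. It lists its first $L$ selected groups, pads the list to length $L$ with group $k$, and assigns the list to $L$ blocks of zeros in a private, uniformly random order.

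Changing one selection changes at most one element of the list, viewed as a multiset. The random orders can therefore be coupled so that at most $b$ attributes change. The resulting protocol is $(1,3b\delta)$-DP with respect to each selection.

Switch the $K$ groups from $\pi_0$ to $\pi_1$ one at a time, conditioning on all other groups' selections. By Lemma C.4 and (1), the total variation between the two transcript laws is at most $K(2^{-D}+CNb\delta)\le1/4$.

Each silo selects $\mathrm{Bin}(K,\alpha_1)$ groups, and $K\alpha_1\le L/6$. By Chernoff's bound, some list is truncated with probability at most $N2^{-L}\le1/16$. Otherwise, (5) holds with $Z_r$ equal to the number of silos selecting $r$.

The sum $\sum_ra/(a+Z_r)$ has variance at most $K/4$, and its two means differ by at least $K/4$. It lies within $K/16$ of its mean with probability at least $15/16$. The testing bound gives $\mathcal E\ge Kab/(32n)\ge cR_{\rm many}$. Finally, every nonempty group in this construction has at least $ab\ge c\sqrt N/(\varepsilon\log^{3/2}k)$ members. ∎

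## Appendix D. Proof of Theorem 3.5

**Part (a).** Multiply $\mathcal F_u(x,\cdot)$ by a smooth cutoff equal to one near $\Theta$, and expand it in a real Fourier series on a large cube. The coefficients decay faster than any polynomial, uniformly in $x$. After ordering and rescaling the basis functions, we have on $\Theta$
$$\mathcal F_u(x_i,\theta)=\sum_{a\ge1}f_i^{u,a}\,\varphi_a(\theta),\qquad\|f^{u,a}\|_\infty\le1,\qquad\|\varphi_a\|_{C^1(\Theta)}=O(a^{-q})\ \text{ for every }q.$$

For all $u$ and all $a,a'\le n$, run Algorithm 1 in parallel on $V(f^{u,a},f^{u,a'})$ with budget $\varepsilon/(3l(aa')^2)$. These budgets sum to less than $\varepsilon$. Substitute the estimates into the bilinear expansion of (2) to obtain a function $\widetilde D$.

Dividing $\varepsilon$ by $M\ge1$ multiplies $R_N$ by at most $M^{N-1}$ and $R_{\rm many}$ by at most $M$. The decay of the $\varphi_a$ absorbs these polynomial factors. The omitted terms contribute $O(1/n)=O(R)$. By Minkowski's inequality, $\zeta=\|\widetilde D-\widehat D_R\|_{C^1(\Theta)}$ satisfies $\|\zeta\|_2=O(R)$.

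Return a minimizer $\hat\theta$ of $\widehat{\mathcal L}+\lambda\widetilde D$ on $\Theta$. Its excess objective is at most $2\lambda\zeta$.

We have $0\le\widehat D_R\le l-1$. If $\zeta\le1/2$, Assumption 3.4(3) therefore puts $\hat\theta$ in the interior of $\Theta$, and $\|\nabla\mathrm{FERMI}(\hat\theta)\|\le\lambda\zeta$. If $\zeta>1/2$, the gradient is still $O(\zeta)$. Indeed, it is uniformly bounded on $\Theta$ by (2) and the bound $|V(f,g)|\le\|f\|_\infty\|g\|_\infty$. This proves (a).

**Part (b).** Let $x_i=f_i$ be the balanced binary vector of Appendix C. Choose binary labels that agree with $x_i$ on three quarters of the records. Take $\lambda=1/2$, the cross-entropy loss, and
$$\mathcal F_1(x,\theta)=\frac1{1+e^{-2\theta(2x-1)}}.$$
Write $z=\tanh\theta$ and $\chi=4V(f,f)-1\in[0,1]$. Both class marginals equal $1/2$, and
$$\widehat{\mathcal L}(\theta)=\ln(2\cosh\theta)-\theta/2,\qquad\widehat D_R(\theta)=\chi z^2.$$
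Thus Assumption 3.4 holds, and
$$\mathrm{FERMI}'(\theta)=z-\tfrac12+\chi z(1-z^2).$$

Given a protocol's output $\hat\theta$, put $z=\tanh\hat\theta$. Let $\hat\chi$ be $(1/2-z)/(z(1-z^2))$ clipped to $[0,1]$, with $\hat\chi=0$ if $z=0$.

If $|\mathrm{FERMI}'(\hat\theta)|\le1/10$, then $z\in[1/5,3/5]$, so $|\hat\chi-\chi|\le10\,|\mathrm{FERMI}'(\hat\theta)|$. Otherwise the same inequality holds because $|\hat\chi-\chi|\le1$. The estimator $\hat\chi$ is a function of the transcript, so Appendix C gives $\|\hat\chi-\chi\|_2=\Omega(R)$ on some data set. ∎

## Appendix E. Proof of Theorem 4.1

**One silo.** Suppose a group has size $\nu$ and means $\bar f,\bar g$. Adding record $i$ changes its contribution to $nV$ by
$$f_ig_i-\frac\nu{\nu+1}(f_i-\bar f)(g_i-\bar g).$$
Moving a record between groups thus changes $nV$ by at most $8$. Apply the Laplace mechanism.

**Public frequencies.** Run Step 2 of Algorithm 1, and let $n_0=\sigma\sqrt{\log(2k)/k}$. The server publishes $W_r=\widehat A_r/n_r$ if the announced size satisfies $n_r\ge n_0$, and $W_r=0$ otherwise. Each silo sends its sum $\sum_ig_iW_{s_i}$ plus $\mathrm{Lap}(4\|W\|_\infty/\varepsilon)$. Each of the two rounds costs $\varepsilon/2$.

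The sum of these replies estimates $nV$, with three sources of error. Omitted groups contribute at most $kn_0$. The first-round noise contributes at most $\sigma\sqrt k$. For the second round, $\mathbb Ee^{|\widehat A_r-A_r|/\sigma}\le4$ implies
$$\big\|\max_r|\widehat A_r-A_r|\big\|_2\le C\sigma\log(2k),$$
so its noise contributes at most $\sigma(1+C\sigma\log(2k)/n_0)$. The total is $O(\sigma\sqrt{k\log(2k)})$.

**Large groups.** Use $\widehat V_{t_0}$, whose standard deviation is $O(\sigma\sqrt k/n)$ by Lemma B.1. By hypothesis, every nonempty group has $n_r\ge\ln(ek)/t_0$. The function $xe^{-t_0x}$ decreases for $x\ge1/t_0$, so (3) bounds the bias by $\ln(ek)/(et_0n)=O(\sigma\sqrt k/n)$. ∎
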